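# A Short Proof of Policy Value Identification for Multiple Actions with Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) asks for the value of one policy given data collected under another. Theorem 4.1 of [1] states that an auxiliary variable identifies this value when several simultaneous actions share an unobserved confounder. We give a short, self-contained proof. The equation that the analyst solves has the form $MGK=MF$, and completeness cancels $M$. This one cancellation gives existence, uniqueness and correctness of the solution. No causal assumption has to be transferred to the fitted latent variable. The formula printed in [1] is false if read literally, because two summation variables have been merged with the variables of the trajectory. We separate them and prove the resulting statement under the original assumptions.

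## Keywords

Off-policy evaluation, multiple actions, unobserved confounders, identification, completeness

## 1 Introduction

Logged decisions often depend on information that was never logged. A physician may choose a combination of drugs after noticing a symptom that does not appear in the record. If that symptom also affects recovery, the recorded outcomes misrepresent what a new prescribing rule would achieve.

The authors of [1] approach this problem by extending the auxiliary variable method of Miao, Hu, Ogburn and Zhou [8] to Markov decision processes (MDPs). The analyst fits a latent variable model to the states and actions, solves linear equations for the reward and transition laws, and multiplies the results along a trajectory. The fitted latent variable is an unknown relabelling of the confounder, and the task is to show that the answer is nevertheless correct.

The existing arguments treat the fitted variable as a confounder to adjust for. We treat it as a proxy of the confounder, in the sense of Miao, Geng and Tchetgen Tchetgen [7]. A proxy need not be valid for adjustment, so there is less to prove. Our contributions are as follows.

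- We prove the identification theorem from one cancellation and the law of total probability. The proof includes existence and uniqueness of the reward and transition laws, and invokes no earlier identification result.
- We show that the printed formula needs a correction, and supply it.
- We give an example in which our argument still yields the value, although the intermediate claims of the adjustment argument are false.

## 2 Related Work

### 2.1 Off-policy Evaluation

When all confounders are observed, the value of a policy is given by the g-formula of Robins [9]. If a hidden confounder is drawn afresh at each step, a policy that ignores it faces an ordinary MDP whose laws are averaged over the confounder. This observation appears in Bruns-Smith [2] and in Bruns-Smith and Zhou [3, Proposition 1], following the memoryless model of Kallus and Zhou [5]. The second step of our proof is this standard computation.

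### 2.2 OPE with unobserved confounders

The averaged laws are not identified without further assumptions [6], and having several actions does not by itself suffice [4]. Xu et al. [13] identify the value with an instrument, also by reducing to one stage at a time. In static problems, Wang and Blei [12] use some of the treatments as proxies, and Saha, Bates and Shah [10] use mixture identification for a categorical confounder.

Two arguments are closest to ours. The proof in [1] applies back-door adjustment, derives an integral equation, reconstructs the confounder law, and ends with a separate uniqueness argument. The shortest earlier route we know combines [8, Theorem 1] with the averaged MDP. As explained in [8, Section 3], that theorem rests on three facts about the relabelled confounder $g(U)$:

1. The conditional law of the outcome given the treatments and $g(U)$ solves the integral equation.
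2. The equation has no other solution.
3. Adjustment for $g(U)$ is valid.

These use, respectively, exclusion, completeness and ignorability for $g(U)$. Our derivation of the value needs none of the three facts.

The cancellation that replaces them is not new. It is the idea behind [7, Theorem 1] and the proximal g-formula [11], where the proxy is an observed variable. What we add is its application to the fitted variable. The argument never uses the joint law of the proxy and the outcome, so a variable that exists only in a fitted model of the states and actions can serve.

## 3 Preliminaries

### 3.1 Data-Generating Process

At step $t\in\{0,\dots,T\}$ there is a state $S_t$, a hidden confounder $U_t$, an auxiliary variable $Z_t$, an action vector $A_t=(A_{t,1},\dots,A_{t,d})$ and a reward $R_t$. The initial state has law $\nu$. As the theorem in [1] is written with sums, we take all spaces to be countable. Appendix A.2 treats continuous variables.

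We write $\mathbb P$ for the behaviour process and $\mathbb P^\pi$ for the target process. The letter $Y$ stands for either outcome of step $t$, that is, $R_t$ or $S_{t+1}$.

**Assumption 1.** For every $t$:

- (i) *Fresh confounder.* Under both policies, $U_t$ has law $\mu_t$ and is independent of $S_t$ and of the earlier steps.
- (ii) *Common mechanisms.* Under both policies, given the earlier steps and $(S_t,A_t,U_t)=(s,a,u)$, each outcome $Y$ has law $p_Y(\cdot\mid s,a,u)$.
- (iii) *Positivity.* $b_t(a\mid s,u):=\mathbb P(A_t=a\mid S_t=s,U_t=u)>0$ for every $a$.

This is the model of [1], written without potential outcomes. Part (i) is what its Equations (10), (11) and (20) take from its causal diagram. Part (ii) is its Markov model together with consistency and sequential ignorability: an intervention changes only how actions are chosen [1, Sections 3.1 and 3.3]. Part (iii) follows from its positivity condition by averaging over histories.

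### 3.2 Problem Formulation

The target policy draws $A_t$ from $\pi(\cdot\mid S_t)$, using no other information. It may be deterministic. We take its rewards to be integrable, so that the value is defined. With the normalisation of [1],

$$
V^\pi(s_0)=\frac1T\sum_{t=0}^T\mathbb E^\pi[R_t\mid S_0=s_0],
\qquad
\eta^\pi=\sum_{s_0}\nu(s_0)V^\pi(s_0).
\tag{1}
$$

The aim is to recover these quantities from the laws of $(S_t,Z_t,A_t,R_t,S_{t+1})$ under $\mathbb P$.

### 3.3 Challenges of stating the policy value

The expression printed for $V^\pi(s_0)$ in [1, Theorem 4.1] is

$$
\frac1T\sum_{t=0}^T\sum_{\tau_t}r_t\prod_{j=0}^t
p_{s,r}(s_{j+1},r_j\mid s_j,a_j,u_j)\,p_{s,a,u}(s_j,a_j,u_j\mid z_j)\,p_z(z_j),
\tag{2}
$$

where, by its Equation (24), the inner sum runs over $(z_j,a_j,u_j,r_j,s_{j+1})_{j\le t}$. This expression does not involve $\pi$.

For a counterexample, let $S_t$, $U_t$ and $Z_t$ take values in one-point spaces. Let the behaviour policy choose two independent fair bits, and put $R_t=A_{t,1}$. All assumptions of [1] hold. The policy that always plays $(1,1)$ has value $(T+1)/T$, while (2) equals $(T+1)/(2T)$. Fixing $a_j=(1,1)$ throughout (2) is also wrong, since it gives $T^{-1}\sum_{t=0}^T4^{-(t+1)}$.

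The derivation in [1] shows what is meant. The last two factors enter through its Equations (19) and (20) in order to supply the law of the confounder. Their state and action arguments must therefore be summed out separately, while the action in the first factor follows $\pi$. Formula (5) below makes this correction.

## 4 Identification of policy value

### 4.1 The Auxiliary Variables Assumption

Let $p_t(z)$ be the law of $Z_t$, and let $p_t(s,a,u\mid z)$ be the conditional law of $(S_t,A_t,U_t)$. We discard values with $p_t(z)=0$ or $\mu_t(u)=0$.

The analyst chooses a class of latent variable models containing the truth, such as a factor or mixture model. A member $q_t(s,a,w\mid z)$ is *admissible* if summing out $w$ gives the observed law $p_t(s,a\mid z)$. The class is arbitrary, so the wording of [1], which names no class, is included.

**Assumption 2** ([1, Assumption 2]). For every $t$:

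- (i) *Exclusion restriction.* $Z_t\perp Y\mid(S_t,A_t,U_t)$ for each of $Y=R_t$ and $Y=S_{t+1}$.
- (ii) *Equivalence.* Each admissible $q_t$ is the conditional law of $(S_t,A_t,g_t(U_t))$ given $Z_t$, for some invertible $g_t$.
- (iii) *Completeness.* Conditionally on any $(S_t,A_t)=(s,a)$, a square-integrable $h(U_t)$ with zero mean given $Z_t$ vanishes almost surely.

An admissible model has latent marginal

$$
\tilde\mu_t(w)=\sum_{\bar s,\bar a,z}q_t(\bar s,\bar a,w\mid z)\,p_t(z).
\tag{3}
$$

For each outcome $Y$, the analyst seeks probability distributions $k_Y(\cdot\mid s,a,w)$ such that

$$
\mathbb P(Y=y,S_t=s,A_t=a\mid Z_t=z)=\sum_w q_t(s,a,w\mid z)\,k_Y(y\mid s,a,w)
\tag{4}
$$

for all $y,s,a,z$. This is Equation (12) of [1] multiplied by $p_t(s,a\mid z)$. It involves only the observed law and the fitted model.

### 4.2 Identification of policy value

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, and choose any admissible $q_0,\dots,q_T$.*

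*(a) Equation (4) has a solution for each $t$ and each outcome $Y$. The solution is unique at all $(s,a,w)$ with $\mathbb P(S_t=s)>0$ and $\tilde\mu_t(w)>0$.*

*(b) Let $k_t(s',r\mid s,a,w)$ be any joint law whose marginals $k_{S_{t+1}}$ and $k_{R_t}$ solve (4), for instance their product. Whenever $\nu(s_0)>0$,*

$$
V^\pi(s_0)=\frac1T\sum_{t=0}^T\sum_{\tau_t}r_t\prod_{j=0}^t
\pi(a_j\mid s_j)\,k_j(s_{j+1},r_j\mid s_j,a_j,w_j)\,q_j(\bar s_j,\bar a_j,w_j\mid z_j)\,p_j(z_j),
\tag{5}
$$

*where $\tau_t=(z_j,\bar s_j,\bar a_j,w_j,a_j,r_j,s_{j+1})_{j=0}^t$. In particular, the observed law determines $V^\pi(s_0)$ and $\eta^\pi$.*

*Proof.* See Appendix A.1. □

*Remark 1.* Fix a state and an action. Let the matrix $M$ link $Z_t$ to $U_t$, let $G$ be the relabelling, and let $F$ and $K$ be the true and fitted outcome laws. The core of the proof is

$$
MGK=MF\iff GK=F\implies(\mu_tG)K=\mu_tF.
$$

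The first equation is (4). The last says that the fitted model predicts the effect of the action correctly.

*Remark 2.* The true laws are one permitted choice of $q_t$ and $k_t$, so (5) contains the corrected form of (2). The relabellings at different times need not agree. Exclusion is needed only for the reward and the next state separately, as assumed in [1].

*Remark 3.* Invertibility is used only for part (a). Suppose that, in place of equivalence,

$$
q_t(s,a,w\mid z)=\sum_u p_t(s,a,u\mid z)\,G_t(u,w)
$$

for an arbitrary stochastic matrix $G_t$. Equation (4) may then have no solution or many, but the same proof gives (5) for every solution.

The following example of Remark 3 shows that the three facts listed in Section 2.2 are not implicit in our proof. Take one state and independent fair bits $U$ and $Z$. Let $A_1$ be Bernoulli with mean $(1+U+Z)/4$, and let $A_2$ be an independent fair bit. Given all of these, let $R$ be Bernoulli with mean $(1+U)/3$. Every policy has mean reward $1/2$.

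For $z=0,1$, the probabilities $\mathbb P(U=1\mid A_1,Z=z)$ are $2/3,\,3/5$ when $A_1=1$, and $2/5,\,1/3$ when $A_1=0$. They vary with $z$, so completeness holds. Let the fitted variable $W$ equal $U$ or a blank symbol $*$, according to an independent fair coin. The solutions of (4) are

$$
\bigl(k_R(1\mid a,0),\,k_R(1\mid a,1),\,k_R(1\mid a,*)\bigr)=\bigl(\tfrac23-c,\ \tfrac43-c,\ c\bigr),
\qquad \tfrac13\le c\le\tfrac23 .
$$

All three facts fail:

1. The conditional law of $R$ given $(A,W)$ is not a solution, since its first two entries are $1/3$ and $2/3$.
2. The solution is not unique.
3. Adjustment for $W$ at $A_1=1$ gives $\frac14\cdot\frac13+\frac14\cdot\frac23+\frac12\cdot\frac{13}{24}=\frac{25}{48}$.

Yet every solution, averaged against $\tilde\mu=(\frac14,\frac14,\frac12)$, gives the correct value $1/2$.

## 5 Conclusion

Once its summation variables are separated, the identification theorem of [1] follows from one cancellation and the law of total probability. Both tools are known. The saving comes from applying the causal assumptions only to the true confounder, so that the fitted variable never has to be justified as an adjustment variable. The result concerns population laws and makes no claim about finite-sample bias.

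## A Appendix

### A.1 Proof of Theorem 4.1

**Step 1. Cancellation.** Fix $t$, an outcome $Y$, an action $a$ and a state $s$ with $\mathbb P(S_t=s)>0$. At other states, (4) reads $0=0$. For any candidate $k_Y$, define the nonnegative matrices

$$
\begin{aligned}
M(z,u)&=p_t(s,a,u\mid z), & G(u,w)&=\mathbf 1\{w=g_t(u)\},\\
F(u,y)&=p_Y(y\mid s,a,u), & K(w,y)&=k_Y(y\mid s,a,w).
\end{aligned}
$$

The left side of (4) is $MF$ by exclusion, and the right side is $MGK$ by equivalence. So (4) says that $Mh=0$ for every column $h$ of $GK-F$.

Such a column is bounded, and $Mh=0$ means $\mathbb E[h(U_t)\mid S_t=s,A_t=a,Z_t]=0$. Every $u$ has positive probability given $(s,a)$ by Assumption 1, so completeness forces $h=0$. Hence

$$
\text{(4) holds at }(s,a)\iff GK=F.
\tag{6}
$$

The right side reads $K(g_t(u),\cdot)=F(u,\cdot)$. As $g_t$ is injective, it prescribes exactly one distribution for each $w$ in the support of $\tilde\mu_t=\mu_tG$. This proves (a). Multiplying $GK=F$ by $\mu_t$ gives

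$$
\tilde\mu_tK=\mu_tF.
\tag{7}
$$

**Step 2. Iteration.** Let $d_t(s)=\mathbb P^\pi(S_t=s\mid S_0=s_0)$. By Assumption 1 and total probability,

$$
\mathbb P^\pi(Y=y\mid S_0=s_0)=\sum_{s,a,u}d_t(s)\,\pi(a\mid s)\,\mu_t(u)\,p_Y(y\mid s,a,u).
\tag{8}
$$

The same formula gives $\mathbb P(Y=y)$ if $d_t(s)\pi(a\mid s)$ is replaced by $\mathbb P(S_t=s)\,b_t(a\mid s,u)$. Since $\nu(s_0)>0$ and $b_t>0$, induction with $Y=S_{t+1}$ shows that $d_t(s)>0$ implies $\mathbb P(S_t=s)>0$. Thus (7) applies at every state contributing to (8), and

$$
\mathbb P^\pi(Y=y\mid S_0=s_0)=\sum_{s,a,w}d_t(s)\,\pi(a\mid s)\,\tilde\mu_t(w)\,k_Y(y\mid s,a,w).
\tag{9}
$$

Apply (9) to $R_t$, and then to $S_t,\dots,S_1$:

$$
\mathbb E^\pi[R_t\mid S_0=s_0]
=\sum_{a_{0:t},\,w_{0:t},\,s_{1:t},\,r_t} r_t\,k_{R_t}(r_t\mid s_t,a_t,w_t)
\prod_{j<t}k_{S_{j+1}}(s_{j+1}\mid s_j,a_j,w_j)
\prod_{j\le t}\pi(a_j\mid s_j)\,\tilde\mu_j(w_j).
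$$

This is the inner sum of (5) after summing out $r_0,\dots,r_{t-1}$ and $s_{t+1}$, and using (3) for each $(\bar s_j,\bar a_j,z_j)$. The sums may be rearranged because the weights are nonnegative and $R_t$ is integrable. Summing over $t$ and dividing by $T$ proves (b). □

### A.2 Continuous Variables

Let the spaces be standard Borel, let $g_t$ and its inverse be measurable, and read sums as integrals against the stated laws. Equation (4) becomes

$$
\mathbb P(Y\in B\mid s,a,z)=\int k_Y(B\mid s,a,w)\,q_t(dw\mid s,a,z)
\qquad\text{for Borel sets }B.
$$

The columns in Step 1 become the bounded functions

$$
h_B(u)=k_Y(B\mid s,a,g_t(u))-p_Y(B\mid s,a,u).
$$

By exclusion and equivalence, the equation says that $\mathbb E[h_B(U_t)\mid s,a,Z_t]=0$. Apply completeness to each $B$ in a countable generating algebra. The equation at $(s,a)$ is then equivalent to

$$
k_Y(\cdot\mid s,a,g_t(u))=p_Y(\cdot\mid s,a,u)
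\quad\text{for almost every }u\text{ given }(s,a).
\tag{10}
$$

This proves (a), with solution $p_Y(\cdot\mid s,a,g_t^{-1}(w))$ and uniqueness up to null sets of the fitted law.

Since $\tilde\mu_t$ is the law of $g_t(U_t)$, Equation (10) turns (8) into (9), provided that it holds almost surely under the target policy. Part (b) then follows as before. We check this proviso under both usual conventions for conditioning.

*Almost-everywhere convention.* Here positivity means $\pi(\cdot\mid s)\ll b_t(\cdot\mid s,u)$. For discrete actions, this follows from Assumption 1(iii) for every target policy. Start both processes from $\nu$, and suppose the target law of $S_t$ is absolutely continuous with respect to its behaviour law. Positivity and Assumption 1(i) give the same for $(S_t,U_t,A_t)$, and the common transition law gives it for $S_{t+1}$. By induction, (10) holds almost surely under the target policy. Hence (5) holds for $\nu$-almost every $s_0$.

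*Pointwise convention.* A deterministic policy with continuous actions may select actions of behaviour probability zero. The observed conditional laws must then be specified at those actions, for example by continuity. This is implicit in [1], where completeness is imposed at each fixed state and action. Under this convention, the equation and completeness hold at every $(s,a)$, and the other hypotheses mean that, given each $(s,a)$:

- the law of $Y$ given $(Z_t,U_t)$ is $p_Y(\cdot\mid s,a,U_t)$;
- the fitted law of the auxiliary and latent variables is that of $(Z_t,g_t(U_t))$;
- the law of $U_t$ dominates $\mu_t$, as Bayes' rule gives for a positive behaviour density.

Then (10) holds for every $(s,a)$ and $\mu_t$-almost every $u$. Under the target policy, $U_t$ has law $\mu_t$ independently of $(S_t,A_t)$, so (5) holds for every $s_0$ from which the rewards are integrable.

### A.3 Discounted Cumulative Reward

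Step 2 identifies each $\mathbb E^\pi[R_t\mid S_0=s_0]$ separately. The weight $1/T$ in (1) and (5) may therefore be replaced by $\gamma^t$ inside the sum over $t$. This gives the discounted formula of [1, Appendix A.2], with the correction of Section 3.3.
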